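\documentclass{article}

\usepackage{amsmath,amstext,amsthm,amssymb,amsfonts}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\eqf}{eqf}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Computing Optimal Tolls in Routing Games without Observing the Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small \paragraph{Abstract.}
Can a nonatomic routing game with unknown latency functions be tolled optimally by someone who never sees a flow? Barman, Bhaskar and Swamy showed that equilibrium flows do not determine optimal tolls, but that flows together with the total latency do. We show that for polynomial latencies the total latency is enough by itself. As a function of the tolls, this one number determines the equilibrium flow under every toll vector, in every multicommodity network. For fixed degree, we reconstruct the equilibrium map and compute optimal tolls, both to any accuracy, from few such numbers. With $m$ edges and one commodity, $\Theta(m)$ queries are necessary and sufficient. With many commodities, $O(m\log U)$ queries suffice in the absence of certain ties, and $O(m\rho\log U)$ always suffice. Here $U$ bounds the numerical data and $\rho$ is the ratio of the total demand to the smallest demand. The factor $\rho\log U$ is necessary already on three edges. On acyclic networks the algorithm takes polynomial time per query.}

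\vspace{2em}

\section{Introduction and Preliminaries}

A nonatomic routing game consists of a directed graph $G=(V,E)$ with $m$ edges, latency functions $l=(l_e)_{e\in E}$, and commodities $(d_i,s_i,t_i)_{i\in[k]}$. Commodity $i$ splits its rational demand $d_i>0$ among simple $s_i$-$t_i$ paths. We identify a flow with its vector of total edge loads. The feasible flows then form the polytope $P=\sum_i d_iP_i\subset\R^m$, where $P_i$ is the convex hull of the incidence vectors of the paths of commodity $i$. The total latency and the potential of a flow $f$ are
\[
\cost(f,l)=\sum_{e} f_e\,l_e(f_e), \qquad \Phi(f,l)=\sum_e\int_0^{f_e}l_e(x)\,dx \, .
\]
Under tolls $\tau\in\R^m_+$, the Wardrop equilibrium $\eqf(l,\tau)$ is the minimizer of $\Phi(f,l)+\tau\cdot f$ over $P$~\cite{BMW56}. We write $C_l(\tau)=\cost(\eqf(l,\tau),l)$. Tolls $\tau$ are \emph{$\epsilon$-optimal} if $C_l(\tau)\le\min_{f\in P}\cost(f,l)+\epsilon$. If $f$ minimizes the total latency, the marginal-cost tolls $f_el_e'(f_e)$ are $0$-optimal.

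Fix a constant $r\ge1$. Let $\cL$ be the set of $l$ in which each $l_e$ is a polynomial of degree at most $r$, with real coefficients in $[0,U]$ and linear coefficient at least $1/U$. These are the standard degree-$r$ polynomials of~\cite{BLSS14,BBS15}, except that the coefficients need not be multiples of $1/U$. Let $D=\sum_id_i$ and $\rho=D/\min_id_i$. By enlarging the integer $U\ge2$ we assume $m,D\le U$ and $d_i\ge1/U$. Then $K:=(r+1)^2U^{r+2}$ bounds each of $\sum_el_e(f_e)$, $\sum_el_e'(f_e)$ and $\|\nabla\cost(f,l)\|_1$ on $[0,D]^m$. The potential is $(1/U)$-strongly convex, so $\eqf(l,\tau)$ is unique and is $U$-Lipschitz in $\tau$. Unmarked norms are Euclidean. The input size, which includes $\log U$, is denoted $\cI$. The constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on $r$.

The network and the commodities are known, but the true latency functions $l^*\in\cL$ are not. We have access only to a \emph{cost oracle}. A query is a vector of tolls $\tau\ge0$, and an oracle of precision $\delta$ answers with a single number within $\delta$ of $C_{l^*}(\tau)$. We aim to learn more than optimal tolls. Call $\hat l\in\cL$ an \emph{$\epsilon$-model} of $l^*$ if
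\[
\|\eqf(\hat l,\tau)-\eqf(l^*,\tau)\|\le\epsilon \quad\text{and}\quad |C_{\hat l}(\tau)-C_{l^*}(\tau)|\le\epsilon \qquad\text{for all }\tau\ge0 \, .
\]

\begin{theorem}\label{thm:ident}
If $l,\tilde l\in\cL$ satisfy $C_l(\tau)=C_{\tilde l}(\tau)$ for all $\tau\ge0$, then $\eqf(l,\tau)=\eqf(\tilde l,\tau)$ for all $\tau\ge0$.
\end{theorem}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\epsilon\in(0,1)$, computes an $\epsilon$-model of $l^*$ and $\epsilon$-optimal tolls, using a cost oracle of precision $\delta$ with $\log(1/\delta)=\poly(\cI,\log(1/\epsilon))$. The number of queries is
\begin{enumerate}
\item[(a)] $O(m)$ if there is one commodity;
\item[(b)] $O(m\rho\log U)$ in every game;
\item[(c)] $O(m\log U)$ unless $|\cost(u,l^*)-\cost(v,l^*)|\le\epsilon$ for one of $O(m)$ pairs of distinct vertices $u,v$ of $P$, which do not depend on $l^*$ or $\epsilon$.
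\end{enumerate}
The running time is $\poly(\cI,\log(1/\epsilon))$ per query, after a preprocessing step that uses only the network and the commodities. This step takes polynomial time if $G$ is acyclic.
\end{theorem}

For almost every $l^*$, case (c) applies once $\epsilon$ is small. Section~\ref{sec:lower} shows that (a) is optimal, that the factor $\rho\log U$ in (b) is necessary, and that the preprocessing cannot be made polynomial on all networks unless $\mathrm{P}=\mathrm{NP}$. A given target flow can be enforced on every network without any preprocessing (Theorem~\ref{thm:target}).

Toll queries were introduced by Bhaskar, Ligett, Schulman and Swamy~\cite{BLSS14}, who enforce a target flow using an oracle that returns the equilibrium flow. Barman, Bhaskar and Swamy~\cite{BBS15} gave two games with the same equilibrium flows and different optimal tolls. Thus flows do not determine the total latency, whereas by Theorem~\ref{thm:ident} the total latency determines flows. Given an oracle that returns both, they and, independently, Roth, Ullman and Wu~\cite{RUW16} compute optimal tolls. Both run a zero-order convex optimization method over flows, and use the observed equilibria to steer the game to each flow that the method asks for. In~\cite{BBS15} the method asks for about $(mk)^7$ flows. Cui, Fazel and Du~\cite{CFD24} learn flow-dependent taxes from the load and the latency of every edge. A zero-order method can also be run directly on $C_{l^*}$. This function is nonconvex and nonsmooth, and the recent guarantee of Masiha et al.~\cite{MEKT26} is convergence to a stationary point. Such a point can be far from optimal, since $C_{l^*}$ is constant on large regions. We know of no earlier polynomial query bound for globally optimal tolls from the total latency alone. Unlike~\cite{RUW16,CFD24}, we rely on the latencies being polynomials, and we need polynomially many accurate bits in each answer even when $\epsilon$ is constant.

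\section{Computing Optimal Tolls}

\subsection{Limits of observations of total latency}
\label{sec:lower}

We begin with what a cost oracle cannot do. In the first example a small commodity has two routes of exactly the same total latency. Splitting it is better, but only a narrow range of tolls splits it, and the oracle gives no hint of where that range is.

\begin{prop}\label{prop:needle}
Let $\rho\ge4$ and $U\ge\rho^4$ be integers. There is an acyclic network with three edges and two commodities, with demand ratio $\rho$, on which any algorithm that finds $1$-optimal tolls with probability $2/3$ needs $\Omega(\rho\log U)$ queries. This holds for an exact oracle and linear latencies with integer coefficients.
\end{prop}

\begin{proof}
The edges are $sv$, $vt$ and $st$. One commodity sends $\rho-1$ from $s$ to $v$, and the other sends $1$ from $s$ to $t$. Let $A=\lfloor U/(2\rho)\rfloor$, and for an unknown integer $a\in[\rho,A]$ let
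\[
l_{sv}(y)=ay+(A-a)\rho,\qquad l_{vt}(y)=y,\qquad l_{st}(y)=y+A\rho+a(\rho-1) \, .
\]
If the second commodity sends $x$ through $v$, the total latency is $A\rho^2+1-(a+2)x(1-x)$. The latency of its route through $v$, minus that of the direct edge, is $(a+2)x-a\rho-1$. Hence $0<x<1$ at equilibrium only if $\tau_{sv}+\tau_{vt}-\tau_{st}$ lies in the open interval $J_a=(a(\rho-2),a(\rho+1))$. For all other tolls the answer is $A\rho^2+1$, which exceeds the optimum by $(a+2)/4>1$.

Let $a_1=\rho$ and $a_{j+1}=\lceil a_j(\rho+1)/(\rho-2)\rceil\le(1+7/\rho)a_j$. The intervals $J_{a_j}$ are disjoint. Since $A/\rho\ge U^{1/4}$, the number $n$ of terms $a_j\le A$ is $\Omega(\rho\log U)$. Choose $a$ uniformly among them, and fix the random bits of an algorithm that makes $T$ queries. Consider its run when every answer is $A\rho^2+1$. The algorithm succeeds only if one of the queries in this run, or its output, hits $J_a$. This has probability at most $(T+1)/n$.
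\end{proof}

For $U=\rho^4$ the bound is exponential in the input size. So the worst-case polynomial bound of~\cite{BBS15} does require the flows, but by Theorem~\ref{thm:main} only in games that have both ties and very unequal demands.

\begin{prop}\label{prop:linear}
For every even $m$ there is an acyclic single-commodity network with $m$ edges on which any deterministic algorithm needs $m/2$ exact queries to find $2^{-m^2-2}$-optimal tolls.
\end{prop}

\begin{proof}
Send unit demand through $n=m/2$ pairs of parallel edges placed in series. Pair $i$ has latencies $y+b_i$ and $y$, where $b\in[0,1]^n$ is unknown. Let $p_i$ be the toll on its second edge minus the toll on its first. The flow $x_i$ on the first edge is $(1-b_i+p_i)/2$, truncated to $[0,1]$. The pair contributes $1$, $1+x_i(p_i-1)$ or $1+b_i$ to the total latency, according as $x_i=0$, $0<x_i<1$ or $x_i=1$. So for a fixed query, the answer is affine in $b$ on each closed cell of an arrangement of $2n$ hyperplanes.

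The adversary maintains a ball of consistent vectors $b$ in an affine subspace, initially of dimension $n$ and diameter $1$. Given a query, it halves the ball once per hyperplane so that the ball lies in one cell, and returns the value at the center. The dimension drops by at most one. After $n-1$ queries there are consistent vectors $b,b'$ at distance $4^{-n(n-1)}$.

Pair $i$ exceeds its optimal contribution by $(2p_i-b_i)^2/8$ if $0<x_i<1$, and by at least $1/8$ otherwise. If $\epsilon<1/8$ and some tolls are $\epsilon$-optimal for both $b$ and $b'$, then $\|b-b'\|^2\le32\epsilon$. This fails for $\epsilon=2^{-m^2-2}$.
\end{proof}

\begin{prop}\label{prop:np}
Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm computes a $\frac13$-model on all single-commodity networks.
\end{prop}

\begin{proof}
It is NP-complete to decide whether a given edge $e$ lies on a simple $s$-$t$ path~\cite{FHW80}. Run the algorithm with unit demand and all latencies $y+1$, answering its queries by convex quadratic programming. If one of the computed equilibria uses $e$, the path exists. Otherwise all answers remain correct when $l_e$ is raised to $y+2$. If the path existed, large tolls off the path would make the total latencies of these two games differ by $1$, and the output could not be a $\frac13$-model of both. So in this case the path does not exist.
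\end{proof}

\subsection{Equilibrium flows from observations of total latency}
\label{sec:ident}

We now prove Theorem~\ref{thm:ident}. Large tolls confine the equilibrium to a chosen face of $P$, and we identify the game on these faces in order of dimension. On a one-dimensional face, the toll and the total latency are polynomials of consecutive degrees in the hidden flow, and this determines the flow. On a larger face, the total latency reveals the tolls at which the flow leaves some facet. This gives the gradient of the potential on that facet, which turns out to determine the potential on the whole face.

\paragraph*{Faces and profiles.} Call a face $Q$ of $P$ \emph{positive} if $Q=\argmin_{f\in P}w\cdot f$ for some $w\in\mathbb{Z}^m_{>0}$, which we call a \emph{normal} of $Q$. Then $Q$ consists of the flows that use only $w$-shortest paths. Faces of positive faces are positive: for integral $a$ and $M>\|a\|_1$, the face $\argmin_{f\in Q}a\cdot f$ has normal $Mw+a$. If $\sigma\in\R^m$ and $M>K+\|\sigma\|_1$, then the tolls $Mw-\sigma$ are nonnegative, and under them only $w$-shortest paths are used. Hence
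\begin{equation}\label{eq:restrict}
\eqf(l,Mw-\sigma)=\argmin_{f\in Q}\ \big(\Phi(f,l)-\sigma\cdot f\big) \, .
\end{equation}
Taking $\sigma=(l_e(f_e))_e$ shows that every $f\in Q$ is induced by some tolls. Conversely, $f=\eqf(l,\tau)$ minimizes the linear function with weights $l_e(f_e)+\tau_e$ over $P$. These weights are positive wherever $f_e>0$, and raising the others keeps $f$ a minimizer. So the union of the positive faces is the range of $\eqf(l,\cdot)$. In particular, it is connected.

We call one-dimensional faces \emph{segments}. A segment is a sum $\sum_id_iQ_i$ of vertices and parallel segments $Q_i$ of the $0/1$ polytopes $P_i$. It therefore has the form $\{u+xz:0\le x\le\lambda\}$, with \emph{direction} $z\in\{0,\pm1\}^m$ and $\lambda\ge\min_id_i$.

For a positive face $Q$ of dimension $q$, fix a vertex $u$ and a matrix $Z$ whose columns are $q$ independent directions of segments of $Q$. We use $x\mapsto u+Zx$ to regard $Q$ as a polytope in $\R^q$. The \emph{profile} of $l$ on $Q$ is the pair $\theta=(\varphi,c)$ of polynomials
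\[
\varphi(x)=\Phi(u+Zx,l)-\Phi(u,l),\qquad c(x)=\cost(u+Zx,l) \, .
\]
It is linear in the coefficients of $l$. Let $\Theta_Q$ be the compact set of profiles of all $l\in\cL$. For $\theta\in\Theta_Q$ and $p\in\R^q$ define
\[
x_\theta(p)=\argmin_{x\in Q}\ \big(\varphi(x)-p\cdot x\big),\qquad F_\theta(p)=c(x_\theta(p)) \, .
\]
Both are continuous in $(\theta,p)$. We call $F_\theta$ the \emph{response} on $Q$. By~\eqref{eq:restrict} with $Z^{\mathsf T}\sigma=p$, one query gives one value of the response. Likewise, any value of the response on a face of $Q$ is a value of the response on $Q$: add to $p$ a large multiple, independent of $\theta$, of an outer normal of that face.

The \emph{cell} of $\theta$ is the connected open set $\Omega_\theta=\nabla\varphi(\intr Q)=\{p:x_\theta(p)\in\intr Q\}$. The Hessian of $\varphi$ is positive definite on $Q$. So on the cell, $x_\theta$ is the analytic inverse of $\nabla\varphi$, and $F_\theta$ is analytic. Since $c$ is strictly convex on $Q$, for $q\ge1$ the response is not constant on any open subset of the cell.

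\paragraph*{Segments.} On a segment we write $t=\varphi'$. The cell is the interval $(t(0),t(\lambda))$. The response equals $c(0)$ to its left and $c(\lambda)$ to its right.

\begin{prop}\label{prop:segment}
Let $\theta,\tilde\theta$ be profiles on a segment whose responses agree on an open interval $B\subset\Omega_\theta\cap\Omega_{\tilde\theta}$. Then the increasing map $g=x_\theta\circ\tilde t$ is affine on $x_{\tilde\theta}(B)$, and $\tilde t=t\circ g$ and $\tilde c=c\circ g$ as polynomials.
\end{prop}

\begin{proof}
We first show that $\deg c=\deg\varphi$. Let $n$ be the largest degree of an $l_e$ with $z_e\ne0$, and let $f$ be the midpoint of the segment, so that $f_e>0$ whenever $z_e\neq0$. At the midpoint,
\[
\varphi^{(j)}=\sum_ez_e^j\,l_e^{(j-1)}(f_e),\qquad c^{(j)}=\sum_ez_e^j\big(j\,l_e^{(j-1)}(f_e)+f_e\,l_e^{(j)}(f_e)\big) \, .
\]
Both polynomials have degree at most $n+1$, and $c^{(n+1)}=(n+1)\varphi^{(n+1)}$. If this number is nonzero, both have degree $n+1$. Otherwise $n$ is even, because both sums are positive for even $j\le n+1$. Taking $j=n$ then shows that both have degree $n$.

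Thus $\deg c=\deg t+1$ and $\deg t\ge1$. The degree of the field extension $\R(x)/\R(t,c)$ divides both $\deg t$ and $\deg c$, so it is $1$. Hence $x\,S_0(t,c)=S_1(t,c)$ for some polynomials $S_0,S_1$ with $S_0(t,c)\ne0$. On the interval $x_{\tilde\theta}(B)$ we have $t\circ g=\tilde t$ and $c\circ g=\tilde c$. Therefore $g\,S_0(\tilde t,\tilde c)=S_1(\tilde t,\tilde c)$ there, and $S_0(\tilde t,\tilde c)=S_0(t,c)\circ g$ is not identically zero. So $g$ is a rational function. It has no finite complex pole, because $t\circ g=\tilde t$ has none, so it is a polynomial. By symmetry its inverse is a polynomial as well, and $g$ is affine.
\end{proof}

\paragraph*{Faces of higher dimension.} The next proposition is the main step. It uses that the potential is a sum over edges, and that a direction $z$ satisfies $z_e^3=z_e$.

\begin{prop}\label{prop:rigid}
Let $\dim Q\ge2$, and let $\theta,\tilde\theta\in\Theta_Q$ satisfy $\varphi=\tilde\varphi$ on $\partial Q$. Suppose that $\nabla\varphi=\nabla\tilde\varphi$ on some facet, and also on the facet parallel to it if there is one. Then $\varphi=\tilde\varphi$.
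\end{prop}

\begin{proof}
Let $W\subset\R^m$ be the column space of $Z$. Let $Y\subset W$ be the subspace parallel to the given facet, and let $\xi$ be a linear form on $W$ with kernel $Y$. View $H=\varphi-\tilde\varphi$ as a polynomial on $W$, and suppose $H\ne0$. It is a sum of univariate polynomials in the coordinates $y_e$. So its leading homogeneous part is $L(y)=\sum_e\gamma_ey_e^n$ for some $\gamma\in\R^m$, where $n$ is the degree of $H$ on $W$.

The equation of every facet divides $H$, and for facets parallel to $Y$ its square does. So $L$ is divisible by the product of the linear parts of these equations, with these multiplicities. For any nonzero $v\in W$, at least two facets have a linear part that does not vanish at $v$, because $Q$ is bounded. Hence
\begin{equation}\label{eq:two}
\text{$L$ has degree at least $2$ along every nonzero $v\in W$.}
\end{equation}

Let $z\notin Y$ be the direction of a segment of $Q$. For $y\in Y$,
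\[
L(y+sz)=\sum_{j=0}^n\binom nj s^jS_j(y),\qquad\text{where } S_j(y)=\sum_e\gamma_ez_e^jy_e^{n-j} \, .
\]
We claim that if $1\le j\le n-3$ and $S_j$ vanishes on $Y$, then so does $S_{j+2}$. The space $Y$ has a basis of segment directions. By polarization, $S_j$ vanishes on $Y$ if and only if $\sum_e\gamma_ez_e^j\,y^{(1)}_e\cdots y^{(n-j)}_e=0$ for all choices of basis vectors $y^{(1)},\dots,y^{(n-j)}$, with repetition. Given $n-j-2\ge1$ basis vectors, apply this with two more copies of the first. Since $(y_e^{(1)})^3=y_e^{(1)}$ and $z_e^j=z_e^{j+2}$, we get the condition for $S_{j+2}$. This proves the claim.

As $\xi^2$ divides $L$, we have $S_0=S_1=0$ on $Y$. By the claim, $S_j=0$ on $Y$ for all odd $j<n$. So there is a constant $\kappa_z$ with
\begin{equation}\label{eq:reflect}
L(y+sz)-L(y-sz)=\kappa_zs^n\qquad\text{for all }y\in Y,\ s\in\R \, .
\end{equation}
An identity of this form also holds for every nonzero multiple of $z$.

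Suppose first that $Q$ has a segment parallel neither to $Y$ nor to $z$. A multiple of its direction equals $z'=z+v$ with $0\ne v\in Y$. We have $y-sz=(y+sv)-sz'$, so~\eqref{eq:reflect} for $z$ and $z'$ gives
\[
L(y+2sv+sz)-L(y+sz)=(\kappa_{z'}-\kappa_z)s^n\qquad\text{for all }y\in Y \, .
\]
For $s\ne0$, the polynomial $\alpha\mapsto L(y+\alpha v+sz)$ thus has constant differences, so it is affine. This contradicts~\eqref{eq:two}.

Otherwise every segment of $Q$ is parallel to $Y$ or to $z$. The segments at any vertex span $W$, and at most one of them is parallel to $z$, so the others span $Y$. Applying this at vertices that minimize and maximize $\xi$ shows that $Q$ has two facets parallel to $Y$. Then $\xi^4$ divides $L$, so $S_0=S_1=S_2=0$ on $Y$. By the claim, $S_j=0$ on $Y$ for all $j<n$. Hence $L$ is constant along $Y\ne\{0\}$, which again contradicts~\eqref{eq:two}.
\end{proof}

We also need tolls that are certain to put the flow in the interior of $Q$, when only the boundary is known.

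\begin{prop}\label{prop:overlap}
Let $\dim Q=q\ge2$, and let $\Theta'\subset\Theta_Q$ be a compact set of profiles whose potentials agree on $\partial Q$. Then some open box $B$ is contained in $\Omega_\theta$ for all $\theta\in\Theta'$.
\end{prop}

\begin{proof}
The segments at the vertex $0$ span $\R^q$, so $p_0=\nabla\varphi(0)$ is the same for all $\theta\in\Theta'$. Let $A=A_\theta$ be the Hessian of $\varphi$ at $0$. We find one vector $b$ such that $A_\theta^{-1}b$ lies in the interior of the tangent cone of $Q$ at $0$ for every $\theta\in\Theta'$.

If $q\ge3$, at least three facets contain $0$. The difference of two of the potentials is then divisible by a product of three linear forms, so $A_\theta$ does not depend on $\theta$. Take $b=Ay$ for any $y$ in the interior of the cone. If $q=2$, change coordinates so that the cone is the positive quadrant. The entries $A_{11}$ and $A_{22}$ are determined by the boundary. For $b=(\sqrt{A_{11}},\sqrt{A_{22}})$ we get
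\[
A^{-1}b=\frac{\sqrt{A_{11}A_{22}}-A_{12}}{\det A}\,\big(\sqrt{A_{22}},\sqrt{A_{11}}\big) \, ,
\]
which is positive because $A$ is positive definite.

By the inverse function theorem, $\nabla\varphi(x)=p_0+\eta b$ has a solution $x=\eta A_\theta^{-1}b+O(\eta^2)$, uniformly over the compact set $\Theta'$. For small $\eta>0$ all these solutions lie in $\intr Q$. The set $\{(\theta,p):p\in\Omega_\theta\}$ is open, so by compactness a box around $p_0+\eta b$ lies in every cell.
\end{proof}

\begin{prop}\label{prop:unique}
Let $Q$ be a positive face. If $\theta,\tilde\theta\in\Theta_Q$ have the same response $F$, then $\theta=\tilde\theta$.
\end{prop}

\begin{proof}
We use induction on $q=\dim Q$. The case $q=0$ is immediate. If $q=1$, the closure of the cell is the set of points where $F$ is not locally constant, so the two cells coincide. The map $g$ of Proposition~\ref{prop:segment} is then an increasing affine bijection of $(0,\lambda)$, hence the identity.

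Let $q\ge2$. By induction the profiles agree on every facet. Since $\partial Q$ is connected and $\varphi(0)=\tilde\varphi(0)=0$, we have $\varphi=\tilde\varphi$ on $\partial Q$. Let $B\subset\Omega_\theta\cap\Omega_{\tilde\theta}$ be given by Proposition~\ref{prop:overlap}. The response is not constant on $B$, and the facet normals span $\R^q$. So for some facet normal $a$, the derivative $a\cdot\nabla F$ is not identically zero on $B$.

Let $Q'$ be any facet orthogonal to $a$, and choose the sign of $a$ so that it points from $Q'$ into $Q$. On $Q'$ we have $\nabla\tilde\varphi(x)-\nabla\varphi(x)=h(x)a$ for a polynomial $h$. Suppose that $h(x_0)\neq0$ at a point $x_0$ in the relative interior of $Q'$. By symmetry assume $h(x_0)>0$. Consider the points
\[
p=\nabla\varphi(x)+sa,\qquad x\in Q'\text{ near }x_0,\quad s>0\text{ small} \, .
\]
Let $A$ be the Hessian of $\varphi$ at $x$. The local inverse of $\nabla\varphi$ sends $p$ to $x+sA^{-1}a+O(s^2)$, and $a\cdot A^{-1}a>0$. So these points form an open subset of $\Omega_\theta$. On the other hand, $\nabla\tilde\varphi(x)-p=(h(x)-s)a$ is an inner normal of $Q'$, so $x_{\tilde\theta}(p)=x$. Hence $F(p)=\tilde c(x)$ does not depend on $s$. Thus $a\cdot\nabla F$ vanishes on an open subset of $\Omega_\theta$. By analyticity it vanishes on all of $\Omega_\theta\supset B$, contrary to the choice of $a$.

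Therefore $\nabla\varphi=\nabla\tilde\varphi$ on every facet orthogonal to $a$, and Proposition~\ref{prop:rigid} gives $\varphi=\tilde\varphi$. Finally, $c=F\circ\nabla\varphi=\tilde c$ on $Q$.
\end{proof}

\paragraph*{From profiles to flows.} Identify $m$-tuples $h$ of polynomials of degree at most $r$ with their coefficient vectors in $\R^{m(r+1)}$. Let $\cN(Q)$ be the subspace of those $h$ whose profile on $Q$ is zero. This means that $\Phi(\cdot,h)$ is constant and $\cost(\cdot,h)$ vanishes on $Q$. Let $\cN$ be the intersection of $\cN(Q)$ over all positive faces.

\begin{prop}\label{prop:stable}
Let $l,\tilde l\in\cL$ and $\tilde l-l=h+g$ with $\|g\|_\infty\le\eta$. Let $f=\eqf(l,\tau)$ and $\tilde f=\eqf(\tilde l,\tau)$. Suppose that $h\in\cN$, or that $h\in\cN(Q)$ for a positive face $Q$ containing $f$ and $\tilde f$. Then
\[
\|f-\tilde f\|^2\le4UK\eta\qquad\text{and}\qquad|C_l(\tau)-C_{\tilde l}(\tau)|\le K\|f-\tilde f\|+K\eta \, .
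\]
\end{prop}

\begin{proof}
If $h\in\cN$, the continuous function $\Phi(\cdot,h)$ takes finitely many values on the connected union of the positive faces, so it is constant there. In both cases, then, $\Phi(f,h)=\Phi(\tilde f,h)$ and $\cost(\tilde f,h)=0$. Also $|\Phi(\cdot,g)|$ and $|\cost(\cdot,g)|$ are at most $K\eta$ on $P$. This gives the second bound. For the first, strong convexity and the optimality of $\tilde f$ give
\[
\frac{\|f-\tilde f\|^2}{2U}\le\Phi(\tilde f,l)-\Phi(f,l)+\tau\cdot(\tilde f-f)\le\Phi(f,g)-\Phi(\tilde f,g)\le2K\eta \, . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By~\eqref{eq:restrict}, $l$ and $\tilde l$ have the same response on every positive face. Proposition~\ref{prop:unique} gives $\tilde l-l\in\cN$. Now apply Proposition~\ref{prop:stable} with $\eta=0$.
\end{proof}

\subsection{Optimal tolls from observations of total latency}
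\label{sec:alg}

The proof above uses exact answers at all tolls, on exponentially many faces. To obtain an algorithm, we first show that $O(m)$ faces of constant size carry all the information. On each of them we locate the cells of its segments, and this is the only step that involves a search. A constant number of further queries then gives the profile on the face.

\paragraph*{Reduction to small faces.} Call a positive face \emph{small} if it has at most $r+1$ facets. A small face has dimension at most $r$. It has at most $2^{r+1}$ faces, and all of them are small.

\begin{prop}\label{prop:small}
There is a list of at most $m(r+1)$ small faces $Q_j$, with normals of size $\poly(\cI)$, such that $\bigcap_j\cN(Q_j)=\cN$. Given a normal of a positive face $Q$, a list of at most $m(r+1)$ small faces with $\bigcap_j\cN(Q_j)=\cN(Q)$ can be computed, together with their normals, in polynomial time.
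\end{prop}

\begin{proof}
Suppose that $Q$ is not small, and let $h\in\cN(Q')$ for $r+2$ distinct facets $Q'$ of $Q$. The polynomial $\Phi(\cdot,h)$ is constant on the hyperplane spanned by each of them. Nonparallel hyperplanes intersect, no three facets are parallel, and $r+2\ge3$, so these constants are all equal. A polynomial of degree at most $r+1$ that vanishes on $r+2$ hyperplanes is zero. Applying this to $\Phi(\cdot,h)$ minus the constant, and to $\cost(\cdot,h)$, gives $h\in\cN(Q)$. Thus $\cN(Q)$ is the intersection of $\cN(Q')$ over \emph{any} $r+2$ facets.

By induction, $\cN$ is the intersection of $\cN(Q)$ over the small faces. Counting dimensions, at most $m(r+1)$ of them are needed. The conditions for $w$ to be a normal of a given face form a linear system with coefficients in $\{0,\pm1\}$, so there are normals of polynomial size.

For the second statement, note that a linear function can be optimized over a positive face in polynomial time, since the $w$-shortest paths of a commodity form an acyclic subgraph. By~\cite[Chapter 6]{GLS88} we can then compute the affine hull of the face, test membership, and find a facet inequality violated by any point of the affine hull outside the face. From the affine hull we get $\cN(\cdot)$, by expanding polynomials of constant degree.

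We can also find either $r+2$ facets or all the facets. To do so, consider the polyhedron cut out in the affine hull by the at most $r+1$ facets found so far. If it is unbounded, a distant point of it yields a new facet. If it is bounded, it has $O(1)$ vertices. Either one of them yields a new facet, or all the facets have been found.

Now maintain the intersection $\cN'$ over the current list, initially the whole space. While $\cN'\not\subset\cN(Q)$, start at $Q$ and repeatedly move to one of $r+2$ facets $Q'$ for which $\cN'\not\subset\cN(Q')$. Such a facet exists by the first paragraph. When a small face is reached, add it to the list. Each addition lowers $\dim\cN'$, and $\cN'\supset\cN(Q)$ throughout. Each of the at most $m$ moves in a descent adds $\poly(\cI)$ bits to the normal.
\end{proof}

\paragraph*{Locating the cell of a segment.} Let $\beta=1/(75U^5K^2)$ and $\gamma=\beta/(4KU)$. An \emph{anchor} for a positive segment is a rational number $p$ with $t(0)+\gamma\le p\le t(\lambda)-\gamma$.

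\begin{prop}\label{prop:anchor}
With an oracle of precision $\delta\le\beta/8$, an anchor with $O(\log U)$ bits can be found using $O(\rho\log U)$ queries. The number of queries is $O(\log U)$ if $|c(0)-c(\lambda)|>6\delta$, and it is $2$ if there is one commodity.
\end{prop}

\begin{proof}
On $[0,\lambda]$ we have $|t|,|c'|\le K$, $1/U\le t'\le K$ and $c''\ge2/U$. Hence the response is $KU$-Lipschitz. The width $\omega=t(\lambda)-t(0)=\sum_e|l_e(u_e+\lambda z_e)-l_e(u_e)|$ of the cell lies in $[U^{-2},K]$. Queries at $p=-K$ and $p=K$ give estimates $\hat c_0$ and $\hat c_1$ of $c(0)$ and $c(\lambda)$. Let $\mu=(c(\lambda)-c(0))/\lambda$. From the estimates we get a multiple $\hat\mu$ of $U^{-2}/5$ with $|\hat\mu-\mu|\le U^{-2}/2$.

If there is one commodity, with demand $d$, then $\lambda=d$, and each edge with $z_e\ne0$ carries $0$ at one end of the segment and $d$ at the other. So $\mu=\sum_ez_el_e(d)$, and
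\[
\mu-t(0)=\sum_{e:\,z_e=1}\big(l_e(d)-l_e(0)\big),\qquad t(\lambda)-\mu=\sum_{e:\,z_e=-1}\big(l_e(d)-l_e(0)\big) \, .
\]
Both sums are nonempty, since $w\cdot z=0$ for a positive $w$. Both are therefore at least $U^{-2}$, and $\hat\mu$ is an anchor.

In general, it is enough to query a set that includes five points of $[t(0),t(\lambda)]$ at mutual distance at least $U^{-2}/5$. To see this, note that the corresponding values of $x$ are at least $1/(5U^2K)$ apart. For any three of them, $x_1<x_2<x_3$, strong convexity gives $c(x_2)\le\max\{c(x_1),c(x_3)\}-3\beta$. So at most two of the five responses are within $\beta$ of $c(0)$, and at most two are within $\beta$ of $c(\lambda)$. Some answer thus differs from both $\hat c_0$ and $\hat c_1$ by more than $\beta/2$. At any point with such an answer, the response differs from both $c(0)$ and $c(\lambda)$ by more than $\beta/4$. By the Lipschitz bound, that point is an anchor.

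Suppose that $|\hat c_0-\hat c_1|>4\delta$, which holds if $|c(0)-c(\lambda)|>6\delta$. Bisect the interval $[p_-,p_+]=[-K,K]$, moving $p_-$ to the midpoint if the answer there is closer to $\hat c_0$ than to $\hat c_1$, and moving $p_+$ otherwise. This preserves $p_-<t(\lambda)$ and $p_+>t(0)$. After $O(\log U)$ steps, $p_-$ is within $U^{-2}$ of the cell. The points $p_-+iU^{-2}/5$ with integers $|i|\le10$ then include five points as required.

Otherwise we scan. We have $|c'-t|=|\sum_ez_ef_el_e'(f_e)|\le Dt'$. Averaging over $[0,\lambda]$ shows that $\mu$ is within $D\omega/\lambda\le\rho\omega$ of a point of the cell. So the whole cell is within $(\rho+2)\omega$ of $\hat\mu$. For each $\Delta=2^jU^{-2}\le K$ with $j\ge0$, query the points $\hat\mu+i\Delta/5$ with integers $|i|\le10(\rho+2)$. These are $O(\rho\log U)$ queries, and the scale with $\omega/2<\Delta\le\omega$ provides the five points.
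\end{proof}

\paragraph*{Learning a small face.} A profile on a small face has $O(1)$ coefficients. This lets us use the following form of quantifier elimination.

\begin{theorem}[\cite{Renegar92,BPR06}]\label{thm:qe}
Consider first-order formulas over $\R$ in which the number of variables and the degrees are bounded by a constant. If the coefficients are rational, then in polynomial time one can compute an equivalent quantifier-free formula. One can also compute a point of the set it defines, if there is one, with algebraic coordinates of bounded degree. If the number of polynomials is bounded as well, then so is the number of connected components of the set, for arbitrary real coefficients.
\end{theorem}

The equation $y=F_\theta(p)$ is such a formula in $(\theta,p,y)$, with $O(1)$ polynomials. It says that some $x\in Q$ satisfies $c(x)=y$ and $(\nabla\varphi(x)-p)\cdot(v-x)\ge0$ for every vertex $v$ of $Q$.

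Fix a small face $Q$ and an anchor for each of its segments. Let $\Theta$ be the set of profiles in $\Theta_Q$ for which these numbers are anchors. The set $\Theta_Q$ is a linear image of a box, that is, a zonotope in constant dimension. It has polynomially many facets, which can be computed in polynomial time. The anchors add linear inequalities, so $\Theta$ is an explicitly given rational polytope. We first ignore precision and running time.

\begin{prop}\label{prop:exact}
There is a constant $N=N(r)$ such that some adaptive strategy determines any $\theta\in\Theta$ from $N$ exact values of $F_\theta$.
\end{prop}

\begin{proof}
We determine the profiles on the $O(1)$ faces of $Q$ in order of dimension. A vertex needs one query. So it suffices to show that $O(1)$ queries determine the profile on a face of dimension $q\ge1$, once the profiles on its proper faces are known. Call the profiles consistent with this knowledge and with the anchors \emph{candidates}. There is an open box $B$ contained in the cell of every candidate. For $q=1$ it is given by the anchor, and for $q\ge2$ by Proposition~\ref{prop:overlap}.

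\emph{Step 1: determine the response on $B$.} On a line through $B$ parallel to an axis, the difference of the responses of two candidates is analytic inside $B$. By Theorem~\ref{thm:qe}, it either vanishes identically there or has at most $\nu=O(1)$ zeros. Query a product grid of $(\nu+1)^q$ points in $B$. Arguing one coordinate at a time, all remaining candidates have the same response $F$ on $B$.

\emph{Step 2: only $O(1)$ candidates remain.} Let $q=1$, and fix one remaining candidate. By Proposition~\ref{prop:segment}, any other has $\tilde t=t\circ g$ and $\tilde c=c\circ g$ for an affine $g$. The values at the two vertices are known, so $c(g(0))=c(0)$ and $c(g(\lambda))=c(\lambda)$. This leaves at most $(r+1)^2$ choices for $g$.

Let $q\ge2$. Consider the kernel $J$ of the homomorphism $\R[p,y]\to\R[x]$ that substitutes $p=\nabla\varphi(x)$ and $y=c(x)$. It consists of the polynomials that vanish on the graph of $F$ over $B$, so it is the same for all remaining candidates. The image has transcendence degree $q$. Hence $J$ is a prime ideal of height one, and $J=(R)$ for an irreducible polynomial $R$. The polynomials of degree at most $n$ in $q+1$ variables are mapped to polynomials of degree at most $n(r+1)$ in $q$ variables. Comparing dimensions gives a nonzero element of $J$ of degree $O(1)$, so $\deg R=O(1)$.

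As in the proof of Proposition~\ref{prop:unique}, choose a facet normal $a$ such that $a\cdot\nabla F$ is not identically zero on $B$. Rotate the coordinates so that $a$ is the last axis, and write $x=(x',x_q)$ and $p=(p',p_q)$. On a facet orthogonal to $a$, the tangential gradient $\nabla'\varphi$ and the cost $c$ are known polynomials in $x'$. The unknown polynomial $\partial\varphi/\partial x_q$ on this facet is a root of
\[
\bar R(s)=R\big(\nabla'\varphi(x'),s,c(x')\big)\in\R[x'][s] \, .
\]

We claim that $\bar R\ne0$. Let $J'$ be the kernel of the substitution $\R[p,y]\to\R[x',s]$ that takes $R$ to $\bar R$. The $q-1$ components of $\nabla'\varphi$ are algebraically independent, because their Jacobian is positive definite on the facet. So $J'$ is also a prime of height one. If $\bar R=0$, then $J\subset J'$, and hence $J'=(R)$. Now $\nabla'\varphi$ and $c$ are $q$ polynomials in $q-1$ variables, so $J'$ has a nonzero element that does not involve $p_q$. Then its divisor $R$ does not involve $p_q$ either, and $R(p',F(p',p_q))=0$ on $B$. For a dense set of $p'$, the continuous function $F(p',\cdot)$ therefore takes finitely many values and is constant. This contradicts the choice of $a$, and proves the claim.

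Since $\R[x']$ is an integral domain, $\bar R$ has at most $\deg R$ roots in it. So there are at most $(\deg R)^2$ possibilities for $\nabla\varphi$ on the one or two facets orthogonal to $a$. By Proposition~\ref{prop:rigid}, each of them determines $\varphi$. It then determines $c$, which equals $F\circ\nabla\varphi$ on an open set.

\emph{Step 3: choose among the candidates.} By Proposition~\ref{prop:unique}, any two candidates have different responses at some point. A query at that point eliminates at least one of them.
\end{proof}

Since the number of rounds and the dimension are constant, this strategy can be made robust by compactness, and efficient by quantifier elimination.

\begin{prop}\label{prop:robust}
Given a rational $\eta>0$, any $\theta\in\Theta$ can be found to within $2\eta$ using $N$ queries. The running time and the number of bits of precision are polynomial in the encoding lengths of $Q$, $\Theta$ and $\eta$.
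\end{prop}

\begin{proof}
We first prove the following claim by induction on $j$. Suppose that $j$ exact queries suffice to identify a member of a nonempty compact set $\Theta_0\subset\Theta$. Then for some $\delta>0$, $j$ queries of precision $\delta$ locate, to within $\eta/2$, any $\theta\in\Theta$ at distance at most $\delta$ from $\Theta_0$.

For $j=0$, the set $\Theta_0$ is a point and $\delta=\eta/2$ works. For $j>0$, let $p$ be the first exact query, and let $Y$ be the compact set of its possible answers on $\Theta_0$. For $y\in Y$, the induction hypothesis applies to $\Theta_y=\{\theta\in\Theta_0:F_\theta(p)=y\}$ and gives some $\delta_y$. By compactness and continuity, there is $\alpha_y>0$ such that any $\theta\in\Theta$ within $\alpha_y$ of $\Theta_0$ with $|F_\theta(p)-y|\le2\alpha_y$ is within $\delta_y$ of $\Theta_y$. Cover $Y$ by finitely many intervals $(y-\alpha_y,y+\alpha_y)$. Choose $\delta$ below all the corresponding $\alpha_y$ and $\delta_y$, and so small that every $\delta$-accurate answer at $p$, for any $\theta$ within $\delta$ of $\Theta_0$, lies in one of these intervals. Query $p$, pick an interval that contains the answer, and continue with the strategy for its $\Theta_y$. This proves the claim.

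Say that $\theta$ \emph{fits} a transcript $(p_i,y_i)_{i\le N}$ if $|F_\theta(p_i)-y_i|\le\delta$ for all $i$. By the claim and Proposition~\ref{prop:exact}, the formula
\[
\exists p_1\,\forall y_1\cdots\exists p_N\,\forall y_N\ \ \forall\theta,\theta'\in\Theta:\quad\text{if $\theta$ and $\theta'$ both fit, then }\|\theta-\theta'\|^2\le\eta^2
\]
holds for all sufficiently small $\delta>0$. It has $O(1)$ variables and bounded degree. By Theorem~\ref{thm:qe}, it is equivalent to a condition on the signs of univariate integer polynomials in $\delta$ of polynomial size. By Cauchy's bound, these signs are constant on an interval $(0,\delta_0]$ with $\log(1/\delta_0)$ polynomial. So the formula holds for $\delta=\delta_0$.

The algorithm follows the formula. In round $i$ it uses Theorem~\ref{thm:qe} to find $p_i$ for which the rest of the formula holds, given the earlier queries and answers. The earlier queries are algebraic numbers of bounded degree, and are described by their minimal polynomials and isolating intervals. Since $N$ is constant, all sizes stay polynomial. The Lipschitz constant of the response has polynomial size. So a query of precision $\delta_0/2$, at a rational approximation of $p_i$ of polynomial size, gives an answer within $\delta_0$ of $F_\theta(p_i)$. At the end, the true profile fits. The algorithm finds some profile in $\Theta$ that fits, and rounds it to within $\eta$.
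\end{proof}

\paragraph*{The algorithm.} It remains to combine these steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The preprocessing step finds the list of small faces in Proposition~\ref{prop:small}, in general by exhaustive search. If $G$ is acyclic, number its nodes by a topological order $\pi$ and let $w_{uv}=\pi(v)-\pi(u)$. All paths of a commodity have the same $w$-length, so $P$ itself is positive. Then $\cN=\cN(P)$, and the list is found in polynomial time.

The faces in the list have $O(m)$ segments in total. Find an anchor for each, using Proposition~\ref{prop:anchor} with $\delta\le\min\{\beta/8,\epsilon/6\}$. The pairs in (c) are the endpoints of these segments. Then use Proposition~\ref{prop:robust} to estimate the profile of $l^*$ on each face in the list to within $2\eta$, where $\eta$ is chosen below. This takes $O(m)$ more queries, and (a), (b) and (c) follow.

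Let $\Lambda$ be the linear map that sends a coefficient vector to its profiles on the faces in the list. It is a rational matrix of size $\poly(\cI)$, and its kernel is $\cN$. By linear programming, find $\hat l\in\cL$ such that $\Lambda\hat l$ is within $2\eta$ of the estimates in every coordinate. The program is feasible, since $l^*$ satisfies it. Then $\|\Lambda(\hat l-l^*)\|_\infty\le4\eta$. The pseudoinverse of $\Lambda$ has polynomial size, so $\hat l-l^*=h+g$ with $h\in\cN$ and $\|g\|_\infty\le2^{\poly(\cI)}\eta$. For a suitable $\eta=\epsilon^22^{-\poly(\cI)}$, Proposition~\ref{prop:stable} shows that $\hat l$ is an $(\epsilon/3)$-model.

Finally, approximate the optimal flow of $\hat l$ by convex programming and take its marginal-cost tolls $\tau$. By strong convexity and the Lipschitz bounds, polynomially many bits of accuracy make $\tau$ $(\epsilon/3)$-optimal for $\hat l$. The functions $C_{\hat l}$ and $C_{l^*}$ differ by at most $\epsilon/3$ everywhere, and their minima are the optimal total latencies of the two games. Hence $\tau$ is $\epsilon$-optimal for $l^*$.
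\end{proof}

The same method solves the target-flow problem of~\cite{BLSS14} without observing a flow. Only one positive face has to be learned, so cycles in the network cause no difficulty.

\begin{theorem}\label{thm:target}
Let $f^*$ be a rational feasible flow in any network, included in the input. We can compute tolls $\tau$ with $\|\eqf(l^*,\tau)-f^*\|\le\epsilon$, or determine that no tolls induce $f^*$, within the bounds of Theorem~\ref{thm:main} and with no preprocessing. The pairs in (c) now depend on $f^*$.
\end{theorem}

\begin{proof}
Tolls can induce $f^*$ exactly when it lies in a positive face. This holds if and only if some $w\ge1$ satisfies $w\cdot f^*\le\sum_id_i\,\mathrm{dist}_w(s_i,t_i)$, which is a linear program in $w$ and node potentials. If there is a solution, scale it to be integral, and let $Q$ be its face. Compute the list for $\cN(Q)$ by Proposition~\ref{prop:small}, and find $\hat l$ as above, now with $h\in\cN(Q)$. Output $\tau=Mw-\sigma$, where $\sigma_e=\hat l_e(f_e^*)$ and $M>2K$. By~\eqref{eq:restrict}, $\eqf(\hat l,\tau)=f^*$ and $\eqf(l^*,\tau)\in Q$. The bound follows from Proposition~\ref{prop:stable}.
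\end{proof}

We used the fact that strategies are paths only to bound the running time. Theorem~\ref{thm:ident} and the query bounds therefore hold for all nonatomic congestion games with $m$ resources and latencies in $\cL$. Proposition~\ref{prop:np} concerns models, and it leaves open whether optimal tolls alone can be computed in polynomial time on networks with cycles when $\rho$ is polynomial.

\end{document}
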